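# OPTIMAL STEP SIZES FROM NOISY FUNCTION VALUES: THE EXACT ASYMPTOTIC ERROR OF NONCONVEX STOCHASTIC APPROXIMATION UNDER GAUSSIAN GRADIENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the smallest asymptotic error of stochastic approximation (SA) when its step sizes are chosen from noisy function values. The objective is smooth and dissipative. It may have any number of local minima, and it has a unique global minimizer with positive definite Hessian $H$. The gradient noise is Gaussian with covariance $\Sigma\succ0$. The function noise is independent of it and has a density with an integrable derivative and a unique median. For a prescribed number $K$ of iterations and a nonoptimal starting point, the least expected error of the last iterate is $(C_*+o(1))/K$, where

$$C_*=\frac12\Big(\int_0^\infty\sqrt{\operatorname{tr}(He^{-2tH}\Sigma)}\,dt\Big)^2 .$$

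The lower bound holds in every dimension, even for rules designed with full knowledge of the problem. One rule attains it for all these problems. That rule only compares function values and has no parameter except $K$. On strongly convex problems a tuned deterministic sequence also attains $C_*$. On a two-dimensional nonconvex problem, every deterministic sequence with steps in $[0,1/2]$ has expected error at least $1/4$, for every $K$.

*Mathematics subject classification:* 90C15, 62L20, 90C26.

*Key words:* Stochastic approximation, Noisy function, Adaptive step size, Order statistics, Global optimization, Lower bound.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth and need not be convex. Write $g=\nabla f$. At the iterate $x_k$ one observes

$$F_k=f(x_k)+\xi_k,\qquad G_k=g(x_k)+\varepsilon_k,\tag{1.2}$$

and the SA method of Robbins and Monro [19] moves to

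$$x_{k+1}=x_k-a_kG_k,\qquad a_k\ge0.\tag{1.3}$$

Many methods adapt $a_k$ to the course of the iteration. Kesten [11] and Delyon and Juditsky [4] use sign changes. Spall [20] uses function values to block steps. Kresoja, Lužanin and Stojkovska [12] select a large, small or zero step by comparing $F_k$ with an interval around the mean of recent values. Lužanin, Stojkovska and Kresoja [14] form the interval from the minimum and maximum of those values, so that the noise level is not needed. They prove almost sure convergence under conditions that single out one stationary point, and they suggest that a better interval would give a better method.

This raises two questions. How small can the error be made by *any* rule that selects $a_k$ from $F_0,\dots,F_k$? Can that error be reached from order statistics alone, knowing neither the objective nor the noise?

We answer both asymptotically, for a prescribed horizon $K$, under assumptions A1–A4 below. These require a dissipative objective with a unique nondegenerate global minimizer, Gaussian gradient noise, and independent function noise with a regular density and a unique median.

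* From a nonoptimal starting point, no such rule has expected error below $(C_*-o(1))/K$ (Theorem 3.2).
* A single rule based on comparisons has expected error at most $(C_*+o(1))/K$ on every such problem, measured from the *global* minimum (Theorem 3.1).
* On strongly convex problems, a deterministic sequence tuned to the problem does equally well (Theorem 4.1).
* On a nonconvex example, all deterministic sequences with steps in $[0,1/2]$ fail (Theorem 4.2).

Thus noisy function values remove, to first order in $1/K$, the costs of nonconvexity and of not knowing the problem. They give no further gain.

Deterministic step sizes are well understood in the convex case. Li, Tai and E [13] treat their selection as a control problem. Ge et al. [8] and Pan, Ye and Zhang [17] design sequences for quadratics with a known horizon, and Grimmer and Shen [10] find minimax optimal sequences for smooth convex functions. The optimization that produces $C_*$ for a deterministic linear recursion is an elementary calculation in that tradition. The new points are that $C_*$ survives arbitrary feedback from noisy values, and that ranks attain it globally.

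Nguyen, Nguyen and van Dijk [16] give a lower bound, tight within a factor of 32, for steps that use side information on a specially constructed strongly convex family. Attia and Koren [2] and Zhao et al. [21] use noisy values to select among restarted runs on convex problems. Their guarantees are stated up to logarithmic factors.

For global minimization, Gelfand and Mitter [9] inject noise and cool it logarithmically. Engquist, Ren and Yang [6] obtain algebraic rates by making the injected noise depend on the function value. Dong and Tong [5] exchange the states of two processes, and Zhou and Spall [22] analyse blind random search with noisy measurements. The rule proposed here controls only the scalar $a_k$. It injects no noise and never resets the iterate to a stored point. To our knowledge, the exact optimal constant for this class of rules has not been determined before.

Section 2 states the assumptions and defines the class of rules. Section 3 presents the algorithm, its convergence analysis and the lower bound. Section 4 compares it with deterministic step sizes, and Section 5 concludes.

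## 2. Preliminaries

### 2.1. Assumptions

The norm $|\cdot|$ is Euclidean.

**A1** The function $f$ has a unique global minimizer $x^*$, with $f^*=f(x^*)$. The gradient $g$ is $L$-Lipschitz. For some $\mu>0$ and $b\ge0$,
$$(x-x^*)^Tg(x)\ge\mu|x-x^*|^2-b\quad\text{for all }x.$$

**A2** There are a symmetric positive definite matrix $H$ and $L_2>0$ such that $|g(x)-H(x-x^*)|\le L_2|x-x^*|^2$ for all $x$.

**A3** The $\varepsilon_k$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite.

**A4** The $\xi_k$ are i.i.d. and independent of the $\varepsilon_k$. They have a unique median and an absolutely continuous density $p$ with $\int|p'|<\infty$.

Given A1, assumption A2 holds if $f$ is $C^3$ near $x^*$ and its Hessian there is positive definite. Nothing is required of the other stationary points. Assumption A4 needs neither moments nor symmetry. It covers Gaussian, Laplace and Cauchy noise, but excludes exact function values.

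In the proofs we take $x^*=0$ and $f^*=0$. By A1 the function is coercive. Together with A2 this gives, for some $c_0>0$,

$$c_0\min\{|x|^2,1\}\le f(x)\le\tfrac L2|x|^2,\qquad |f(x)-\tfrac12x^THx|\le L_2|x|^3.\tag{2.1}$$

Let $\lambda$ be the smallest eigenvalue of $H$, and note that $\|H\|\le L$. Define

$$\kappa(t)=\operatorname{tr}(He^{-2tH}\Sigma),\qquad\Gamma=\int_0^\infty\sqrt{\kappa(t)}\,dt,\qquad C_*=\Gamma^2/2.\tag{2.2}$$

In an eigenbasis of $H$ we have $\kappa(t)=\sum_i\lambda_i\Sigma_{ii}e^{-2\lambda_it}$. Hence $\kappa$ is decreasing and lies between two positive multiples of $e^{-2\lambda t}$.

### 2.2. Step Sizes Based on Function Values

A *value rule* with horizon $K$ is a sequence of measurable functions

$$a_k=A_k(F_0,\dots,F_k,U)\in[0,\infty),\qquad 0\le k<K,\tag{2.3}$$

where $U$ is a random seed independent of the noise. The functions $A_k$ may depend on $K$, $f$, $x_0$, $\Sigma$ and $p$. The starting point $x_0$ is fixed.

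For example, the Min-Max rule of [14] is

$$a_k=\begin{cases}a\theta^{s_k},&F_k<\min_{1\le j\le \min(k,m)}F_{k-j},\\0,&F_k>\max_{1\le j\le \min(k,m)}F_{k-j},\\ a(t_k+1+A)^{-\alpha},&\text{otherwise},\end{cases}\tag{2.4}$$

where $s_k$ and $t_k$ count the first and third cases. This is a value rule. So are the rule of [12], every variant of these with another interval, and every deterministic sequence. Rules that inspect the vectors $G_k$ are outside this class.

### 2.3. Two Classical Inequalities

We use the following results, along with the inequalities of Doob and Azuma–Hoeffding.

*Anderson's inequality* [1]. If $X$ is a centred Gaussian vector and $\varphi\ge0$ has symmetric convex sublevel sets, then $E\varphi(y+X)\ge E\varphi(X)$ for every $y$.

*The Dvoretzky–Kiefer–Wolfowitz inequality* [15]. The empirical distribution function of $m$ i.i.d. variables is uniformly within $t$ of the true one, except with probability $2e^{-2mt^2}$.

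## 3. New Stochastic Approximation Algorithm

### 3.1. The Step Size Selection Rule and the Algorithm

Put

$$\ell=\lceil\ln K\rceil,\qquad J=\lceil\sqrt\ell\,\rceil,\qquad N=\lceil\sqrt K\,\rceil,\qquad T_0=J\lceil K^{1/5}\rceil.$$

The rule has two building blocks.

A *trial* consists of $\ell$ steps of size $\ell^{-1/4}$, followed by $2\ell^4$ zero steps. The zero steps supply $2\ell^4$ function values at one point. Let $F^-$ and $F^+$ be their order statistics of ranks $\ell^4-4\ell^3$ and $\ell^4+4\ell^3$. The interval $[F^-,F^+]$ takes the place of the Min-Max interval in (2.4).

A *shape* is a vector $\alpha=(\alpha_1,\dots,\alpha_J)$ with $\alpha_1=\ell^2$ and $\alpha_j\in\{1/\ell,2/\ell,\dots,\ell^2\}$. We identify it with the function equal to $\alpha_j$ on $((j-1)/J,j/J]$. Let $\mathcal S$ be the set of shapes, and let $\alpha^0=(\ell^2,\dots,\ell^2)$. A *run* of shape $\alpha$ and length $T$, where $J$ divides $T$, takes $T/J$ steps of size $\alpha_j/T$ for each $j=1,\dots,J$ in turn.

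**Algorithm 3.1.** Rank-Based Stochastic Approximation

**Step 0. Initialization.** Given $x_0$ and $K$, compute $\ell,J,N,T_0$.

**Step 1. Calibration.** Perform $N$ trials. Let $\Theta$ be the smallest of their upper endpoints $F^+$.

**Step 2. Search.** Perform further trials until one has $F^-\le\Theta$, or until $N$ more have been performed.

**Step 3. Shape selection.** For each $\alpha\in\mathcal S$, repeat the following $T_0^3$ times. Perform a run of shape $\alpha^0$ and then a run of shape $\alpha$, both of length $T_0$. After each run take one zero step and record the function value. Let $W(\alpha)$ be the proportion of repetitions in which the second recorded value exceeds the first. Choose $\hat\alpha$ minimizing $W$.

**Step 4. Final run.** Perform the longest run of shape $\hat\alpha$ that fits in the remaining iterations. Then take zero steps until iteration $K$.

Every trial and run starts where the preceding one ended. Since $|\mathcal S|\le\ell^{3J}=K^{o(1)}$, Steps 1–3 use at most $K^{4/5+o(1)}$ iterations. For the finitely many $K$ at which they might not fit, set all steps to zero.

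The largest step tends to zero as $K\to\infty$. The steps do not change if a strictly increasing transformation is applied to all the $F_k$.

Steps 1 and 2 follow the idea of the secretary rule [7]: observe first, then accept a candidate comparable with the best one seen. Step 3 uses the classical sign statistic to compare short pilot runs.

### 3.2. Convergence Analysis

Assume A1–A4, fix the problem, and let $K\to\infty$. Constants $c,C$ and those implicit in $O(\cdot)$ may depend on the problem, but not on $K$ or the shape. A probability is *negligible* if it is $O(K^{-q})$ for every $q$. A union of polynomially many events of uniformly negligible probability has negligible probability.

**Lemma 3.1.** *If all steps are at most $\min\{\mu/(4L^2),1/\mu,1\}$, then*

$$|x_{k+1}|^2\le(1-\mu a_k)|x_k|^2+Ca_k(1+|\varepsilon_k|^2).\tag{3.1}$$

*Consequently, $\max_{k\le K}|x_k|\le\ell$ except with negligible probability, and $Ef(x_K)^2=O(K)$.*

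*Proof.* Expand the square in (1.3). Use A1, the bound $|g(x)|\le L|x|$, and $2|x||\varepsilon|\le\frac\mu2|x|^2+\frac2\mu|\varepsilon|^2$. This gives (3.1).

By induction, $|x_k|^2\le C(1+\max_{j<K}|\varepsilon_j|^2)$. The probability that some $|\varepsilon_j|$ exceeds $\ell^{2/3}$ is negligible. Also $E\max_{j<K}|\varepsilon_j|^4=O(K)$, so (2.1) gives the last claim. □

The next lemma shows that the search ends near the global minimizer. Put $r_0=\lambda/(4L_2)$.

**Lemma 3.2.** *Except with negligible probability, Step 2 ends at a point $x$ with $|x|\le r_0$.*

*Proof.* Shifting all observed values does not affect the algorithm, so assume that the median of $\xi_k$ is zero. Let $\Psi$ be its distribution function, and let $\bar p=\sup p$, which is finite by A4.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality with $t=1/\ell$. Except with negligible probability, every trial, with endpoint $x$, satisfies

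$$\Psi(F^--f(x))\in[\tfrac12-\tfrac3\ell,\tfrac12-\tfrac1\ell],\qquad\Psi(F^+-f(x))\in[\tfrac12+\tfrac1\ell,\tfrac12+\tfrac3\ell].$$

Since the median is unique, there are deterministic $\omega_K\to0$ such that these inclusions imply

$$f(x)-\omega_K\le F^-\le f(x)-\frac1{\bar p\ell},\qquad f(x)\le F^+\le f(x)+\omega_K.\tag{3.2}$$

Call a trial *successful* if $f(x)\le1/(\bar p\ell)$. Suppose that a trial starts within distance $\ell$ of the origin. By (3.1), after $\ell-1$ steps the conditional second moment of the iterate is at most

$$(1-\mu\ell^{-1/4})^{\ell-1}\ell^2+C\le C'.$$

With probability at least $1/2$, that iterate therefore lies in a fixed ball. The next iterate is then Gaussian, with bounded mean and covariance $\ell^{-1/2}\Sigma$. By (2.1), success occurs if it lands in a ball of radius $c\ell^{-1/2}$ about the origin.

The conditional probability of success is thus at least $c\ell^{-n/2}e^{-C\sqrt\ell}$, which exceeds $K^{-1/4}$ for large $K$. By Lemma 3.1, the probability that Step 1 has no success is negligible. So is the probability that Step 2 performs $N$ trials without a success.

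Outside these events, (3.2) gives $0\le\Theta\le1/(\bar p\ell)+\omega_K$. A successful trial in Step 2 has $F^-\le0\le\Theta$. Hence Step 2 ends with a trial satisfying $F^-\le\Theta$. Its endpoint has $f(x)\le1/(\bar p\ell)+2\omega_K\to0$, and (2.1) completes the proof. □

For a positive function $\alpha$ on $(0,1]$, define

$$\mathcal C(\alpha)=\frac12\int_0^1\alpha(s)^2\,\kappa\Big(\int_s^1\alpha(u)\,du\Big)\,ds.\tag{3.3}$$

For shapes, $\mathcal C(\alpha)=O(\ell^4)$. This functional governs both the pilot runs and the final run.

**Lemma 3.3.** *Consider a run of shape $\alpha\in\mathcal S$ and length $T\in[K^{1/5},K]$, started at a point of norm at most $r_0$. Let $x$ be its endpoint. There is an event $\mathcal E$, determined by the gradient noise of the run and with negligible complement, on which $|x|\le r_0$ and $f(x)\le C\ell^4/T$. Moreover,*

$$E[f(x)1_{\mathcal E}]=\frac{\mathcal C(\alpha)}T+O(\ell^6T^{-3/2}).\tag{3.4}$$

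*All bounds are uniform in $\alpha$, $T$ and the starting point.*

*Proof.* Index the run from zero and define

$$z_0=0,\qquad z_{j+1}=(I-a_jH)z_j-a_j\varepsilon_j.\tag{3.5}$$

We have $E|z_{j+1}|^2\le(1-\lambda a_j)E|z_j|^2+a_j^2\operatorname{tr}\Sigma$ and $a_j\le\ell^2/T$. Hence the centred Gaussian vectors $z_j$ satisfy $E|z_j|^2\le C\ell^2/T$.

Put $\zeta=\ell^2/\sqrt T$. The event $\mathcal E=\{\max_{j\le T}|z_j|\le\zeta\}$ has negligible complement.

Let $e_j=x_j-z_j$. By A2,

$$|e_{j+1}|\le(1-\lambda a_j)|e_j|+2L_2a_j(|e_j|^2+|z_j|^2).$$

On $\mathcal E$, induction gives $|e_j|\le r_0$ and

$$|e_{j+1}|\le(1-\lambda a_j/2)|e_j|+2L_2a_j\zeta^2.$$

The first block alone has $\sum a_j=\ell^2/J\ge\ell^{3/2}/2$. Therefore $|e_T|=O(\zeta^2)$. It follows that, on $\mathcal E$,

$$|x|=O(\zeta),\qquad f(x)=\tfrac12z_T^THz_T+O(\zeta^3).$$

Finally,

$$E\,z_T^THz_T=\sum_{j<T}a_j^2\operatorname{tr}\Big(H\prod_{i>j}(I-a_iH)^2\,\Sigma\Big).$$

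Since $\sum_i a_i^2\le\ell^4/T$, each trace equals $\kappa(\sum_{i>j}a_i)(1+O(\ell^4/T))$. For $s\in(j/T,(j+1)/T]$, the sum $\sum_{i>j}a_i$ differs from $\int_s^1\alpha$ by at most $\ell^2/T$. Thus

$$\tfrac12E\,z_T^THz_T=\frac{\mathcal C(\alpha)}T\big(1+O(\ell^4/T)\big).$$

The contribution of $\mathcal E^c$ to this expectation is negligible by the Cauchy–Schwarz inequality. This proves (3.4). □

**Lemma 3.4.** $\limsup_{K\to\infty}\min_{\alpha\in\mathcal S}\mathcal C(\alpha)\le C_*$.

*Proof.* For $0<s\le1$, define $t(s)$ by $\int_{t(s)}^\infty\sqrt\kappa=s\Gamma$, and put

$$\alpha^*(s)=-t'(s)=\frac\Gamma{\sqrt{\kappa(t(s))}}.$$

Then $\int_s^1\alpha^*=t(s)$, so the integrand in (3.3) equals $\Gamma^2$ for $\alpha=\alpha^*$. The exponential bounds on $\kappa$ also give $e^{-\lambda t(s)}\le Cs$.

Fix $\eta\in(0,1)$. Let $\alpha^\eta(s)=3/(\lambda s)$ for $s\le\eta$, and $\alpha^\eta(s)=\alpha^*(s)$ for $s>\eta$. Then

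$$\mathcal C(\alpha^\eta)\le C_*+C\int_0^\eta s^{-2}(s/\eta)^6\eta^2\,ds\le C_*+C\eta.$$

Form a shape $\alpha$ by rounding $\alpha^\eta(j/J)$ up to a multiple of $1/\ell$ for $j\ge2$. It belongs to $\mathcal S$ for large $K$. For $1/J\le s\le\eta$, comparison with a harmonic sum gives

$$\int_s^1\alpha\ge\frac3\lambda\ln\frac\eta{3s}.$$

Also $\alpha(s)\le C_\eta/s$ for $s>1/J$. The integrand in (3.3) is therefore bounded on $(1/J,1]$, uniformly in $K$. It converges almost everywhere to the integrand for $\alpha^\eta$.

The first block contributes at most

$$C\ell^2\exp\Big(-2\lambda\int_{1/J}^1\alpha\Big)\le C_\eta\ell^2J^{-6}\to0.$$

Hence $\mathcal C(\alpha)\to\mathcal C(\alpha^\eta)$ by dominated convergence. Let $\eta\to0$. □

We now show that comparisons identify a nearly optimal shape.

**Lemma 3.5.** *Except with negligible probability, Step 3 ends at a point of norm at most $r_0$, and*

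$$\mathcal C(\hat\alpha)\le\min_{\alpha\in\mathcal S}\mathcal C(\alpha)+O(\ell^6T_0^{-1/2}).$$

*Proof.* By Lemmas 3.2 and 3.3, all runs of Step 3 start and end at points of norm at most $r_0$, except with negligible probability.

Let $w$ be the distribution function of $\xi-\xi'$, where $\xi,\xi'$ are independent with density $p$. Its density $\int p(v+u)p(v)\,dv$ is Lipschitz in $u$, with constant $\bar p\int|p'|$. Thus

$$w(u)=\tfrac12+q_0u+O(u^2),\qquad q_0=\int p^2>0.$$

Condition on the past at the start of a repetition whose starting point has norm at most $r_0$. Let $h^0$ and $h$ be the true function values after its two runs. The steps in these runs do not depend on the two recorded values. The conditional probability that the second value exceeds the first is therefore $Ew(h-h^0)$.

Applying Lemma 3.3 to both runs shows that this probability equals

$$\frac12+\frac{q_0}{T_0}\big(\mathcal C(\alpha)-\mathcal C(\alpha^0)\big)+O(\ell^6T_0^{-3/2}).\tag{3.6}$$

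By the Azuma–Hoeffding inequality, $W(\alpha)$ is within $\ell T_0^{-3/2}$ of the average of these conditional probabilities, except with probability $2e^{-\ell^2/2}$. Hence, outside an event of negligible probability, $W(\alpha)$ has the form (3.6) for every shape. The claim follows because $\hat\alpha$ minimizes $W$. □

**Theorem 3.1.** *Assume A1–A4. For every $x_0$, Algorithm 3.1 satisfies*

$$\limsup_{K\to\infty}K\,E[f(x_K)-f^*]\le C_*.$$

*Proof.* The final run has length $T=K(1-o(1))$, uniformly over the history. Condition on its starting point, length and shape. On the event of Lemma 3.5, Lemmas 3.3 and 3.4 give

$$E[f(x_K)1_{\mathcal E}\mid\text{past}]\le\frac{C_*+o(1)}K.$$

The remaining event has negligible probability. Its contribution is $o(1/K)$ by Lemma 3.1 and the Cauchy–Schwarz inequality. □

### 3.3. Optimality of the Algorithm

Function values reveal almost nothing about an iterate within distance $O(K^{-1/2})$ of $x^*$. This alone does not give a lower bound. A rule may leave that region many times, gather information outside it, and wait for a favourable return. We therefore need an estimate that holds *conditionally on staying in the region*, however unlikely that event is.

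Fix $Q\ge C_*$ and $R>0$. Put

$$r=R/\sqrt K,\qquad\mathcal B=\{x:|x|\le r\},\qquad\varphi(y)=\min\{\tfrac K2y^THy,\,Q\}.$$

**Lemma 3.6.** *Let $\eta>0$. For every sufficiently large $R$, the following holds for all sufficiently large $K$. Let $1\le m\le K$, let $a_0,\dots,a_{m-1}\ge0$ be deterministic, and let $y_0\notin\mathcal B$. Define*

$$y_1=y_0-a_0(g(y_0)+\varepsilon_0),\qquad y_{i+1}=(I-a_iH)y_i-a_i\varepsilon_i\quad(i\ge1),$$

*and let $S=\{y_1,\dots,y_m\in\mathcal B\}$. Then*

$$E[\varphi(y_m)1_S]\ge\Big(C_*-\frac{3C_*^2}{4Q}-\eta\Big)P(S).\tag{3.7}$$

*Proof.* We choose a large constant $M$ first, then $R$, and then $K$.

*A terminal window.* Embed the chain in a continuous path $Y$. Step $i$ first traverses its drift along a straight segment. It then adds $-a_i\Sigma^{1/2}B_i(u)$, $0\le u\le1$, where the $B_i$ are independent standard Brownian motions.

Suppose that $\sum_i a_i^2\ge M/K$. Choose an index $\iota$ and $u\in[0,1]$ such that

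$$a_\iota^2(1-u)+\sum_{i>\iota}a_i^2=M/K.\tag{3.8}$$

Let $\tau_0$ be the corresponding deterministic time in the Brownian part of step $\iota$.

If instead $\sum_i a_i^2<M/K$, put $\iota=0$ and let $\tau_0$ be the end of the first drift segment. In this case

$$|Y(\tau_0)|\ge(1-La_0)|y_0|>r/2\tag{3.9}$$

for large $K$.

In either case, $a_i\le\sqrt{M/K}$ for $i>\iota$, and $\sum_{i>\iota}a_i\le\sqrt M$. After $\tau_0$ the dynamics are linear with deterministic coefficients. Thus

$$Y(t)=\Phi(t,s)Y(s)+X(t,s),\qquad\tau_0\le s\le t,$$

where $X(t,s)$ is centred Gaussian and independent of the path up to time $s$. The matrix $\Phi(t,s)$ is symmetric, with eigenvalues in $[\vartheta,1]$, where $\vartheta=e^{-2L\sqrt M}$.

The process $\Phi(t,s)^{-1}X(t,s)$ is a martingale in $t$, with second moment at most $\vartheta^{-2}(M/K)\operatorname{tr}\Sigma$. Doob's inequality gives

$$P\Big(\sup_t|X(t,s)|>\vartheta r/4\Big)\le\delta:=\frac{16M\operatorname{tr}\Sigma}{\vartheta^4R^2}.\tag{3.10}$$

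By the strong Markov property, the same bound holds conditionally at any stopping time $s\ge\tau_0$.

*The noise in a full window.* Suppose that (3.8) holds. Let $X$ be the total noise accumulated from $\tau_0$ to the end. Put $t_i=\sum_{j>i}a_j$ for $i\ge\iota$. Using $1-v\ge e^{-v-v^2}$ for $0\le v\le1/2$, we obtain

$$E\,X^THX\ge e^{-2L^2M/K}\Big(a_\iota^2(1-u)\kappa(t_\iota)+\sum_{i>\iota}a_i^2\kappa(t_i)\Big).$$

Since $\kappa$ decreases, the bracket is at least $M\kappa(t_\iota)/K$. By the Cauchy–Schwarz inequality, it is also at least

$$\frac1K\Big(\sum_{i>\iota}a_i\sqrt{\kappa(t_i)}\Big)^2\ge\frac1K\Big(\int_0^{t_\iota}\sqrt\kappa\Big)^2.$$

The last inequality holds because the intervals $[t_i,t_i+a_i]$ partition $[0,t_\iota]$. Hence $V=\frac K2X^THX$ has mean at least

$$\gamma=e^{-2L^2M/K}\gamma_M,\qquad\gamma_M=\frac12\inf_{t\ge0}\max\Big\{M\kappa(t),\Big(\int_0^t\sqrt\kappa\Big)^2\Big\}.$$

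Here $\gamma_M\le C_*$, and $\gamma_M\to C_*$ as $M\to\infty$.

Let $V'\le V$ be the multiple of $V$ with mean $\gamma$. It is a nonnegative quadratic form in a centred Gaussian vector, so $EV'^2\le3\gamma^2$. Since $\min\{v,Q\}\ge v-v^2/(4Q)$, we get

$$E\varphi(X)\ge\beta:=\gamma-\frac{3\gamma^2}{4Q}.\tag{3.11}$$

Note that $\beta\le Q$.

*Conditioning on $S$.* Take $R$ so large that $\varphi(y)=Q$ whenever $|y|\ge\vartheta r/4$. Let $\tau$ be the first time $t\ge\tau_0$ at which $|Y(t)|\le r/2$. If there is no such time, then $\varphi(y_m)=Q\ge\beta$.

Otherwise, let $S_\tau\supset S$ be the event that the constraints defining $S$ hold up to time $\tau$. By (3.10), with conditional probability at least $1-\delta$, the remaining noise has norm at most $\vartheta r/4$ throughout. On that event the path stays in $\mathcal B$. There are two cases.

If $\tau>\tau_0$, then $|Y(\tau)|=r/2$. On the same event, $|y_m|\ge\vartheta r/4$, so $\varphi(y_m)=Q$.

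If $\tau=\tau_0$, then (3.9) shows that the window is full. Anderson's inequality and (3.11) show that the conditional mean of $\varphi(y_m)$ is at least $\beta$. Inserting $1_S$ reduces it by at most $Q\delta$ on $S_\tau$.

In both cases,

$$E[\varphi(y_m)1_S\mid\text{path up to }\tau]\ge(\beta-Q\delta)1_{S_\tau}.$$

We may assume that $\beta\ge Q\delta$, since $\varphi\ge0$. Taking expectations gives $E[\varphi(y_m)1_S]\ge(\beta-Q\delta)P(S)$. Choosing $M$, $R$ and $K$ large, in that order, proves (3.7). □

**Theorem 3.2.** *Assume A1–A4 and $x_0\ne x^*$. For every $Q\ge C_*$,*

$$\liminf_{K\to\infty}\ \inf E\min\{K(f(x_K)-f^*),Q\}\ge C_*-\frac{3C_*^2}{4Q},\tag{3.12}$$

*where the infimum is over all value rules with horizon $K$.*

*Proof.* We first check that

$$\mathsf h(v):=\int\big(\sqrt{p(u-v)}-\sqrt{p(u)}\big)^2du=o(v)\quad\text{as }v\downarrow0.\tag{3.13}$$

The integrand is $|p(u-v)-p(u)|\rho_v(u)$, where $0\le\rho_v\le1$ and $\rho_v(u)\to0$ wherever $p(u)>0$. Now $|p(\cdot-v)-p|/v\to|p'|$ in $L^1$, and $p'=0$ almost everywhere on $\{p=0\}$. Dominated convergence gives (3.13).

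Fix $\eta>0$ and a large $R$. Define a modified system which, whenever $x_k\in\mathcal B$, returns

$$F_k=\xi_k,\qquad G_k=Hx_k+\varepsilon_k.$$

Outside $\mathcal B$ it agrees with (1.2). Apply the same value rule to both systems.

On $\mathcal B$, both $f(x)$ and $|g(x)-Hx|$ are $O(1/K)$. By (3.13) and A3, the two conditional laws of each observation have Hellinger affinity $1-o(1/K)$, uniformly over histories and rules. Integrating out the observations successively shows that the two laws of $(U,F_0,G_0,\dots,F_{K-1},G_{K-1})$ have affinity at least

$$(1-o(1/K))^{2K}=1-o(1).$$

Their total variation distance therefore tends to zero. The loss in (3.12) is bounded, so it suffices to study the modified system.

By (2.1), the loss equals $Q$ outside $\mathcal B$, and it equals $\varphi+o(1)$ uniformly on $\mathcal B$. For large $K$ we have $x_0\notin\mathcal B$. On $\{x_K\in\mathcal B\}$, let $\nu<K$ be the last index with $x_\nu\notin\mathcal B$.

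Fix $j<K$. Condition on $U$, on all the $\xi_i$, and on $\varepsilon_0,\dots,\varepsilon_{j-1}$. Suppose that $x_j\notin\mathcal B$. Compute the steps that the rule would take from time $j$ onward if it received $F_i=\xi_i$ for every $i>j$. Under the conditioning these steps are deterministic, and the future gradient noise still has its original law.

Use these steps in Lemma 3.6, with $y_0=x_j$ and $m=K-j$. The resulting chain agrees with the modified system up to and including its next visit outside $\mathcal B$. Its event $S$ is therefore exactly $\{\nu=j\}$. Consequently,

$$E[\varphi(x_K)1_{\{\nu=j\}}]\ge\Big(C_*-\frac{3C_*^2}{4Q}-\eta\Big)P(\nu=j).$$

Sum over $j$ and add the event $\{x_K\notin\mathcal B\}$, on which the loss is $Q\ge C_*$. Letting $K\to\infty$ and then $\eta\to0$ proves the theorem. □

Letting $Q\to\infty$ and using Theorem 3.1 gives the main result.

**Corollary 3.1.** *Assume A1–A4 and $x_0\neq x^*$. Then*

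$$\lim_{K\to\infty}K\inf_{\text{value rules}}E[f(x_K)-f^*]=\frac12\Big(\int_0^\infty\sqrt{\operatorname{tr}(He^{-2tH}\Sigma)}\,dt\Big)^2,$$

*and Algorithm 3.1 attains this limit.*

**Remark 3.1.** Theorem 3.2 uses the density $p$ only through the condition $K\sup_{0\le v\le C/K}\mathsf h(v)\to0$ for every $C$. It therefore remains true for Gaussian function noise of variance $s_K^2$, provided that $Ks_K^2\to\infty$. With Gaussian function noise, even averaging each value over $o(K)$ free evaluations cannot improve the constant.

**Remark 3.2.** The results extend to directions $d_k=-BG_k$ with a fixed symmetric positive definite matrix $B$. The substitution $x=B^{1/2}y$ replaces $H$ and $\Sigma$ by $B^{1/2}HB^{1/2}$ and $B^{1/2}\Sigma B^{1/2}$. For $B=H^{-1}$ the constant becomes $\frac12\operatorname{tr}(H^{-1}\Sigma)$, the value associated with Polyak–Juditsky averaging [18].

## 4. Comparison with Deterministic Step Sizes

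### 4.1. Problems with One Stationary Point

The case $b=0$ of A1 includes all strongly convex objectives with Lipschitz gradient. Here function values are useful only for tuning.

**Theorem 4.1.** *Assume A1–A4 with $b=0$, and let $x_0\ne x^*$. There are deterministic sequences, depending only on $K$, $H$ and $\Sigma$, for which $KE[f(x_K)-f^*]\to C_*$. Hence no value rule asymptotically improves on the best deterministic sequence.*

*Proof.* Begin with $\lceil\sqrt K\rceil$ steps of size $a=K^{-1/4}$. Define $z_j$ by (3.5), and put $e_j=x_j-z_j$. As in Lemma 3.3, $\max_j|z_j|\le\ell K^{-1/8}$ except with negligible probability.

Since $b=0$, we have $|e-ag(e)|\le(1-\mu a/2)|e|$ for small $a$. Therefore

$$|e_{j+1}|\le(1-\mu a/2)|e_j|+2La|z_j|.$$

This initial phase thus ends within distance $r_0$ of the origin, except with negligible probability.

Follow it with the longest possible run of a shape minimizing $\mathcal C$, and then with zero steps. Lemmas 3.1, 3.3 and 3.4 give the upper bound, exactly as in Theorem 3.1. Theorem 3.2 gives the lower bound. □

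### 4.2. A Problem with Several Local Minima

With anisotropic noise, the long-run distribution of constant-step SA need not favour the lowest minimum; see Azizian et al. [3]. The following example rules out all deterministic sequences with steps at most $1/2$, including nonmonotone sequences designed for the horizon. Its proof uses exchangeability, the symmetry behind the record probabilities in [14].

**Theorem 4.2.** *There are a smooth function on $\mathbb R^2$ and a covariance $\Sigma$ satisfying A1–A3 with the following property. Starting from $x_0=0$, for every $K$ and every deterministic sequence $a_k\in[0,1/2]$,*

$$P(f(x_K)-f^*\ge1)\ge\tfrac14.$$

*For any function noise satisfying A4, Algorithm 3.1 has expected error $(\frac12\operatorname{tr}\Sigma+o(1))/K$ on this problem. Its steps lie in $[0,1/2]$ for large $K$.*

*Proof.* In this proof we do not translate $x^*$ to the origin. Let $D$ be the open unit disc centred at $x^*=(3,0)$. Choose a smooth function $\psi:\mathbb R^2\to[0,1]$, compactly supported in $D$ and equal to one near $x^*$. Put

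$$f(x)=(1-\psi(x))\frac{|x|^2}2+\psi(x)\Big(\frac{|x-x^*|^2}2-1\Big).$$

Assumptions A1 and A2 hold, with $f^*=-1$ and $H=I$. Outside $D$ we have $f\ge0$ and $g(x)=x$.

Choose $B>1$ with $|g(x)-x|\le B$ for all $x$. Set

$$\Sigma=\sigma^2\operatorname{diag}(1,\Lambda^2),\qquad\Lambda=4B(1+B),\qquad\sigma^2=\frac1{16B^2\ln(2B)}.$$

The statement about Algorithm 3.1 follows from Corollary 3.1. It remains to prove that $P(x_K\notin D)\ge1/4$ for deterministic steps.

Write the solution of (3.5) as $(Y_k,\Lambda Y_k')$. The processes $Y$ and $Y'$ are independent and identically distributed. The difference $e_k=x_k-(Y_k,\Lambda Y_k')$ satisfies

$$e_0=0,\qquad e_{k+1}=(1-a_k)e_k-a_k(g(x_k)-x_k).$$

Thus $|e_k|\le B$ always, and $e_{k+1}=(1-a_k)e_k$ when $x_k\notin D$. Moreover, $x_k\notin D$ whenever

$$|Y_k'|\ge\frac1{4B},\qquad\text{or}\qquad|Y_k|<1\ \text{ and }\ |e_k|\le1.\tag{4.1}$$

Let $\nu$ be the last index $k\le K$ with $|Y_k|\ge1$, with $\nu=-1$ if there is none. Define $\nu'$ from $Y'$ in the same way. If $\nu=-1$, induction using (4.1) shows that the iterates never enter $D$.

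Now condition on $Y$ and suppose that $\nu\ge0$. On $\{\nu'\ge\nu\}$, let $s$ be the first index at or after $\nu$ with $|Y_s'|\ge1$. This is a stopping time for $Y'$.

Put $\Pi_i=\prod_{s\le j<i}(1-a_j)$. Let $s'$ be the first index $i\le K$ after $s$ with $\Pi_i\le1/B$, or $K$ if there is none. Since $a_j\le1/2$,

$$\Pi_i\ge\frac1{2B}\quad(s\le i\le s'),\qquad\sum_{s\le j<s'}a_j\le\ln(2B).$$

Conditionally at time $s$, the process $Y_i'/\Pi_i-Y_s'$ is a martingale. Its variance at time $s'$ is at most

$$4B^2\sigma^2\sum_{s\le j<s'}a_j^2\le2B^2\sigma^2\ln(2B)=\tfrac18.$$

By Doob's inequality, it stays within $1/2$ of zero with conditional probability at least $1/2$. On that event, $|Y_i'|\ge1/(4B)$ for $s\le i\le s'$, so all these iterates lie outside $D$.

If $s'=K$, then $x_K\notin D$. Otherwise $|e_{s'}|\le1$ and $s'>\nu$. The second condition in (4.1) then keeps all later iterates outside $D$, by induction.

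In every case,

$$P(x_K\notin D\mid Y)\ge\tfrac12P(\nu'\ge\nu\mid Y).$$

Exchangeability gives $P(\nu'\ge\nu)\ge1/2$, which completes the proof. □

## 5. Conclusions

Under A1–A4, with a prescribed horizon and a nonoptimal starting point, the best expected error obtainable by selecting SA steps from noisy function values is asymptotically $C_*/K$. The constant depends only on the Hessian at the global minimizer and the covariance of the gradient noise. Order statistics attain it without knowledge of either matrix, of the other minima, or of the function noise.

This settles, asymptotically and for the negative gradient direction, how far the switching rule of [14] can be improved. On strongly convex problems, no choice of interval beats a tuned deterministic sequence. On nonconvex problems, comparisons can turn an error bounded away from zero into the optimal $1/K$ error.

The results concern a fixed problem as $K\to\infty$. Algorithm 3.1 is designed to establish the limit, and the horizon it needs may be extremely large. We make no claim about its performance at moderate budgets. Non-Gaussian gradient noise, function and gradient values computed from the same sample, unknown horizons, and adaptive quasi-Newton directions are not covered.
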